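# Post-processing for FROC: the price of uncalibrated probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** In patient-level cancer detection, the order in which suspicious regions should be presented depends on the values of their malignancy probabilities as well as on their ranking. We determine how much is lost when the ranking is right but the values are unreliable. Assume that labels are independent, that each patient has at most $m$ regions, and that the probabilities are known within a factor $R$, possibly infinite. Put $M=\min(m,R)$. We give a deterministic post-processing rule that, at every false alarm budget, detects in expectation at least a fraction $(1-o(1))\ln\ln M/\ln M$ of the patients detected by the best ordering for the true probabilities, as $M\to\infty$. No rule can improve the leading constant, even with randomization and a known budget. With $a$ times as many false alarms, the best worst-case relative shortfall has order $(\ln M)/a$, for large $M$ and $\ln M\le a\le M^{1/3}$. The two post-processing methods proposed for KDD Cup 2008 can lose a factor linear in $M$.

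**Keywords** Medical data mining · FROC · Calibration · Model evaluation · Ordinal information

## 1 Introduction

The first task of KDD Cup 2008 was to rank *candidates*, that is, suspicious regions in mammograms. The free-response operating characteristic (FROC) curve used for scoring charges for each benign candidate but credits each sick patient only once. The winners, Rosset et al. (2009), derived a rule for re-ordering the candidates when their probabilities are known. With estimated probabilities the rule lowered their typical score from 0.090 to 0.085, which they attributed to poor estimates. A heuristic based on the model's ranking raised it to 0.093.

This leaves a natural question. If a model ranks the candidates correctly but its probabilities are wrong, how much of the optimal FROC curve can post-processing still guarantee? We know of no earlier guarantee in this setting. After the definitions in Sect. 2, we address three issues.

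*Existing methods* The raw ranking, the theoretical rule with miscalibrated inputs, and the heuristic can all lose a linear factor on one simple cohort (Sect. 3).

*The price of miscalibration* The smallest achievable worst-case loss is a factor $(1+o(1))\ln M/\ln\ln M$. One list, computed by sorting and binary search, attains it at all budgets at once (Sect. 4).

*Paying with false alarms* The same list comes arbitrarily close to the optimum when it is allowed more false alarms. We find the order of this trade-off (Sect. 5).

All proofs are in the Appendix.

## 2 The setting: candidates, scores and performance measures

### 2.1 FROC definitions

There are $n$ patients and $N$ candidates, with at most $m\ge2$ candidates per patient. As in Rosset et al. (2009), candidate $c$ is malignant with probability $p_c$, independently of all others.

For an ordering $\sigma$ of the candidates and an integer $k\ge1$, let $D_k(\sigma)$ be the expected number of patients who have a malignant candidate ahead of the $k$-th benign candidate. If there are fewer than $k$ benign candidates, the whole list counts. Our benchmark is

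$$D_k^*=\max_\sigma D_k(\sigma).$$

It knows $p$ and may use a different ordering for each $k$.

The competition measured the area between 0.2 and 0.3 false alarms per image, with four images per patient. We therefore write

$$\mathcal A(\sigma)=\sum_{0.8n<k\le1.2n}D_k(\sigma).$$

The competition also divided by the numbers of images and of malignant patients. The proofs of Rosset et al. treat that divisor as a constant. We likewise work with expected counts throughout.

### 2.2 What the model provides

The *input* consists of:

- the assignment of candidates to patients;
- a strict ranking $\succ$ of the candidates;
- upper estimates $\hat p_c\in(0,1]$ that do not increase down the ranking;
- a tolerance $R\in[2,\infty]$.

We call $p$ *admissible* if

$$c\succ c'\ \Rightarrow\ p_c\ge p_{c'},\qquad\text{and}\qquad \hat p_c/R\le p_c\le\hat p_c .$$

The first condition is the monotonicity assumed by the usual calibration methods (Platt 1998; Zadrozny and Elkan 2002). Estimates $\tilde p$ that may err by a factor $d$ in either direction correspond to $\hat p=\min(1,d\tilde p)$ and $R=d^2$. Scores with no probabilistic meaning, such as SVM margins, correspond to $\hat p\equiv1$ and $R=\infty$. We set $M=\min(m,R)$.

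A *post-processing rule* maps the input to an ordering, possibly at random. Its worst-case loss is a form of *distortion*, a notion introduced for voting by Procaccia and Rosenschein (2006) and applied to ordinal optimization by Anshelevich and Sekar (2016). Objectives related to ours occur in search theory (Charnes and Cooper 1958) and in result diversification (Agrawal et al. 2009), where the probabilities are given.

## 3 Existing post-processing methods

Let $q_c$ be the probability that $c$ is the highest-ranked malignant candidate of its patient. The *index rule* of Rosset et al. sorts by decreasing $q_c/(1-p_c)$. We do not use their optimality statements for this rule.

Their *heuristic* forms a pool of top-ranked candidates and lists it in rounds, one candidate per patient in each round. The rest of the ranking is unchanged. The pool size is $1.2n$ plus an estimate of the number of malignant candidates, which we take to be its true expectation.

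**Proposition 1** *For every integer $d$ with $20\le d\le m$, there are correctly ranked cohorts on which each of the following orderings has $\mathcal A(\sigma)\le(20/d+o(1))\max_{\sigma'}\mathcal A(\sigma')$ as $n\to\infty$: the raw ranking, the heuristic, and the index rule computed from the estimates $p_c/d$.*

Taking $d=\lfloor M\rfloor$ gives a loss linear in $M$. This is a worst-case statement, and it is consistent with the heuristic's success on the competition data.

## 4 Post-processing without calibration

### 4.1 The algorithm

The *depth* $r(c)$ is the position of $c$ in the ranking of its own patient's candidates. Let $i(c)$ be its position in the ranking of all candidates of depth $r(c)$. Both start at 1. Put

$$B=2\left\lceil\sqrt{\ln M}\,\right\rceil,\qquad L=\ln M+3B+2=(1+o(1))\ln M .$$

**Algorithm 1 (post-processing)** Input: as in Sect. 2.2. Output: an ordering of the candidates.

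1. Sort the candidates by decreasing key $t(c)=\min\{\hat p_c,1/r(c)\}$, breaking ties by $\succ$. Call the result $c_1,\dots,c_N$. Set $G_g=\{c_1,\dots,c_g\}$ and $t_g=t(c_g)$.
2. Let $S_g$ consist of $G_g$ and all candidates $c$ such that
   - (i) $c$ outranks some member of $G_g$;
   - (ii) $r(c)\le g$ and $r(c)\le R/t_g$;
   - (iii) $(i(c)-1)(r(c)-1)<g/B$.
3. List $S_1$, then $S_2\setminus S_1$, and so on, in any order within each set.

The sets $S_g$ are nested, $S_1$ consists of the top-ranked candidate, and $S_N$ contains all candidates. The stage at which each candidate enters can be found by binary search, so the algorithm takes $O(N\log N)$ time.

Condition (iii) gives depth $r$ a share of the list roughly proportional to $1/r$. Spreading effort over logarithmically many scales is a familiar device from restart strategies (Luby et al. 1993) and best-arm identification (Audibert et al. 2010). The other ingredients address the present problem. The set $G_g$ gives extra room to shallow candidates. Condition (i) keeps low-ranked candidates from using up false alarms while nearly certain ones are waiting. Condition (ii) uses whatever calibration is available to limit the range of depths.

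### 4.2 The optimal guarantee

In the following theorem, $o(1)$ denotes quantities that depend only on $M$ and tend to zero as $M\to\infty$.

**Theorem 1** *(a) For every input and every admissible $p$, the ordering $\sigma$ of Algorithm 1 satisfies*

$$D_k(\sigma)\ge(1-o(1))\frac{\ln\ln M}{\ln M}\,D_k^*\qquad\text{for all }k\ge1 .$$

*The same guarantee therefore holds for $\mathcal A$, and for the area over any other range of budgets.*

*(b) For all $m$ and $R$ with $M$ sufficiently large, there is an input on which every post-processing rule, possibly randomized, satisfies*

$$\mathbb E\,\mathcal A(\sigma)\le(1+o(1))\frac{\ln\ln M}{\ln M}\max_{\sigma'}\mathcal A(\sigma')$$

*for some admissible $p$. This remains true with $\mathcal A$ replaced by $D_k$ for the single budget $k=1.2n$.*

With ranks alone, the price is thus $(1+o(1))\ln m/\ln\ln m$, whatever the number of patients. Knowing the budget in advance does not lower it to first order. Informally, a rule must serve about $\ln M$ scales of depth, and in the worst case about $\ln\ln M$ of them turn out to be useful.

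## 5 Trading false alarms for calibration

A radiologist may prefer to inspect more candidates rather than accept lower sensitivity.

**Theorem 2** *(a) For every input, every admissible $p$, and all positive integers $a$ and $k$, the ordering $\sigma$ of Algorithm 1 satisfies*

$$D_{ak}(\sigma)\ge\left(1-\frac{5L}{a}\right)D_k^* .$$

*(b) Let $M$ be sufficiently large, and let $a$ be an integer with $\ln M\le a\le M^{1/3}$. There are an input and a budget $k$ for which every post-processing rule, possibly randomized, satisfies*

$$\mathbb E\,D_{ak}(\sigma)\le\left(1-\frac{\ln M}{1005\,a}\right)D_k^*$$

*for some admissible $p$.*

In particular, multiplying the budget by $O(\varepsilon^{-1}\ln M)$ recovers a fraction $1-\varepsilon$ of the optimum. The algorithm needs to know neither $\varepsilon$ nor $k$.

## 6 Conclusion

For patient-level FROC, a correct ranking cannot fully replace correct probabilities. The unavoidable loss, however, grows only as $\ln M/\ln\ln M$, while the existing methods can lose a factor of order $M$.

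These results assume independent labels and an exactly correct ranking. The constants were chosen for simple proofs and give weak numerical guarantees at the size of the competition data, and we have not tested the algorithm empirically. Dependence between overlapping candidates, which Rosset et al. also discuss, remains to be treated.

## Appendix: proofs of Theorems 1, 2 and Proposition 1

Notation:

- $f(S)$ is the expected number of patients with a malignant candidate in the set $S$.
- $\mathrm{FP}(S)$ is the number of benign candidates in $S$, and $\mu(S)=\sum_{c\in S}(1-p_c)$ is its mean.
- $P_j$ is the set of the first $j$ candidates of an ordering, or of all candidates if $j>N$.
- If $r(c)\ge2$, then $c^-$ is the same patient's candidate of depth $r(c)-1$.
- $z(c)=p_c/(1+(r(c)-1)p_c)$, and $W(\tau)=\{c:z(c)\ge\tau\}$ for $\tau>0$.

We assume that $p$ is admissible and not identically zero. The definition of $q_c$ gives $\sum_{c\in S}q_c\le f(S)$, with equality if $S$ consists of an initial part of each patient's ranking.

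### Bounds for arbitrary orderings

**Lemma 1** *Every ordering $\sigma$ satisfies the following.*

*(a) $D_k(\sigma)\ge f(P_j)$ for $j\le k$.*

*(b) $D_k(\sigma)\ge f(P_j)\Pr(\mathrm{FP}(P_j)<k)$ for all $j$.*

*(c) If all $p_c\le\eta$ and $(1-\eta)K>k$, then $D_k(\sigma)\le f(P_K)+nK/((1-\eta)K-k)^2$.*

*Proof* (a) A malignant candidate among the first $k$ precedes the $k$-th benign one.

(b) On the event $\mathrm{FP}(P_j)<k$, every malignant candidate in $P_j$ precedes the $k$-th benign one. Fix a patient. Conditioning on all her candidates in $P_j$ being benign can only lower the probability of this event. The event is therefore nonnegatively correlated with her having a malignant candidate in $P_j$. Sum over patients.

(c) The case $K\ge N$ is trivial. Otherwise, only patients with a malignant candidate in $P_K$ can be counted, unless $\mathrm{FP}(P_K)<k$. Bound the probability of this exception by Chebyshev's inequality. □

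The next lemma adapts the expected-budget relaxation used for stochastic knapsack problems (Dean et al. 2008).

**Lemma 2** *Let $E$ be a set of candidates and $\lambda\ge0$. If $q_c\le\lambda(1-p_c)$ for all $c\notin E$, then $D_k^*\le\sum_{c\in E}q_c+\lambda k$.*

*Proof* Given a set $P$, form $P'$ by replacing each patient's members of $P$ with equally many of her top-ranked candidates. Then $\mu(P')\le\mu(P)$, so

$$f(P)\le f(P')=\sum_{c\in P'}q_c\le\sum_{c\in E}q_c+\lambda\mu(P).\tag{1}$$

Fix an ordering $\sigma$. Let $\nu$ be the position of its $k$-th benign candidate, or $N$ if there is none. The event $\nu\ge j$ depends only on the labels in $P_{j-1}$. Hence

$$\sum_j\Pr(\nu=j)\,\mu(P_j)=\sum_j\Pr(\nu\ge j)(1-p_{\sigma(j)})=\mathbb E\,\mathrm{FP}(P_\nu)\le k .$$

The $j$-th candidate is the first listed malignant candidate of its patient with probability $f(P_j)-f(P_{j-1})$. Conditioning on this makes her earlier candidates benign, which can only lower $\Pr(\nu\ge j)$. Thus

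$$D_k(\sigma)\le\sum_j\Pr(\nu\ge j)\big(f(P_j)-f(P_{j-1})\big)=\sum_j\Pr(\nu=j)f(P_j).$$

Apply (1) to each $P_j$. □

**Lemma 3** *(a) $q_c\le z(c)\le\min\{p_c,1/r(c)\}\le t(c)$.*

*(b) If $r(c)\ge2$, then $z(c)\le z(c^-)$ and $q_c\le(1-p_c)\min\{z(c^-),2z(c)\}$.*

*(c) $f(S)\ge\tau\,|S\cap W(\tau)|$ for all $S$ and $\tau>0$.*

*Proof* Write $p=p_c$ and $r=r(c)$. We have $q_c\le p(1-p)^{r-1}$, and $(1-p)^j\le1/(1+jp)$ for every integer $j\ge0$. This gives $q_c\le z(c)$, and the rest of (a) is immediate.

For $r\ge2$ it also gives
$$q_c\le(1-p)\,\frac{p}{1+(r-2)p}.$$
The last fraction lies between $z(c)$ and $\min\{z(c^-),2z(c)\}$, which proves (b).

For (c), suppose that a patient has $\ell\ge1$ candidates in $S\cap W(\tau)$. The $j$-th of them has depth at least $j$, so its probability $p$ satisfies $1/p+j-1\le1/\tau$. Hence $j\tau\le1$ and
$$1-p\le\frac{1-j\tau}{1-(j-1)\tau}.$$
The product over $j\le\ell$ telescopes to $1-\ell\tau$. She therefore contributes at least $\ell\tau$ to $f(S)$. □

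### Analysis of Algorithm 1

In Lemmas 4 and 5, fix $1\le g<N$ and put $T=g/B$ and $A=f(S_g)$. Note that $A\ge\max_cp_c>0$.

**Lemma 4** *We have $|S_{g+1}|\le LT$. If $c\notin G_g$ has depth one, then $\mu(S_{g+1})\le LT(1-p_c)$.*

*Proof* Suppose that $c'$ precedes $c$ in the order of Step 1, but $c\succ c'$. The tie-breaking rule gives $t(c)<t(c')\le\hat p_{c'}\le\hat p_c\le1$. Consequently

$$t(c)=1/r(c)\quad\text{and}\quad r(c)\ge2.\tag{2}$$

By (i), this applies to every $c\in S_{g+1}\setminus G_{g+1}$. Using also $t(c)\le t_{g+1}$, condition (ii) and $r(c)\le m$, we get

$$\max\{2,1/t_{g+1}\}\le r(c)\le\min\{g+1,M/t_{g+1}\}.$$

At most $g$ depths lie in this range. The largest is at most $M$ times the smallest, so the sum of $1/(r-1)$ over them is at most $2+\ln M$.

Since $B$ is an integer, condition (iii) at stage $g+1$ reads $B(i-1)(r-1)\le g$. It admits at most $1+T/(r-1)$ candidates of depth $r$. Therefore

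$$|S_{g+1}|\le(g+1)+g+T(2+\ln M)\le LT.$$

Now let $c\notin G_g$ have depth one. By (2), it outranks no member of $G_{g+1}$. Every member of $S_{g+1}$ belongs to $G_{g+1}$ or outranks a member of it, and so has probability at least $p_c$. The second claim follows. □

**Lemma 5** *(a) If $c\notin S_g$ has depth one, then $p_c\le2A/g$.*

*(b) If $\tau>2A/g$, then $|W(\tau)|\le T\big(e^{A/(\tau T)}-1\big)$.*

*(c) Every $c\notin S_g$ has $z(c)\le A/T$.*

*Proof* Let $p_*$ be the smallest true probability in $G_g$, and put $s=\min\{p_*,t_g\}$. We first show that $s\le2A/g$. If $s>0$, every $c\in G_g$ has $1/p_c\le1/s$ and $r(c)\le1/s$, so $z(c)\ge s/2$. Lemma 3(c) then gives $A\ge gs/2$.

Suppose that $z(c)>2A/g$ and $c\notin G_g$. Then $s<z(c)\le t(c)\le t_g$, so $s=p_*$ and $p_c>p_*$. Thus $c$ satisfies (i). Admissibility gives $p_*\ge t_g/R$, so also $r(c)\le1/z(c)\le R/t_g$. We have shown that

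$$z(c)>2A/g,\quad r(c)\le g,\quad(i(c)-1)(r(c)-1)<T\quad\Longrightarrow\quad c\in S_g.\tag{3}$$

For depth one, $z(c)=p_c$, and (a) follows.

Fix $\tau>2A/g$, and let $w_r$ count the members of $W(\tau)$ of depth $r$. They are the candidates of that depth with $i(c)\le w_r$. Lemma 3(b) gives $w_1\ge w_2\ge\cdots$. By (3), for each $r\le g$ the set $S_g$ contains at least

$$u_r=\min\{w_r,\lceil T/(r-1)\rceil\}$$

of them, where $u_1=w_1$. By Lemma 3(c),

$$\sum_{r\le g}u_r\le A/\tau<g.\tag{4}$$

If $w_g\ge1$, every term in this sum would be at least 1. Hence $W(\tau)$ contains only depths below $g$.

Put $v_r=w_1+\dots+w_r$ and $v_0=0$. Since $v_{r-1}\ge(r-1)w_r$,

$$T\ln\frac{T+v_r}{T+v_{r-1}}\le\frac{Tw_r}{T+(r-1)w_r}\le u_r .$$

Summing over $r\le g$ and using (4) gives $T\ln(1+|W(\tau)|/T)\le A/\tau$, which is (b).

For (c), suppose that $c\notin S_g$ and $\tau=z(c)>A/T$. Since $B\ge2$, we have $\tau>2A/g$, and hence $r(c)<g$. By (3), $(i(c)-1)(r(c)-1)\ge T$. Thus $r(c)\ge2$ and $w_{r(c)}\ge i(c)>T/(r(c)-1)$. It follows that $u_r\ge T/(r(c)-1)$ for every $r\le r(c)$. Now (4) gives $A/\tau>T$, a contradiction. □

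**Proposition 2** *Let $\sigma$ be the ordering of Algorithm 1. For every $x>0$ there is $A>0$ such that, for all $k\ge1$, all integers $k'>x$, and all $0<b<B/2$,*

$$D_{k'}(\sigma)\ge A\left(1-\min\left\{\frac{x}{k'},\frac{x}{(k'-x)^2}\right\}\right),\tag{5}$$

$$D_k^*\le A\min\left\{1+\frac{2Lk}{x},\ \ 1+k+\frac{2Lk}{Bx},\ \ e^b+\frac{Lk}{bx}\right\}.\tag{6}$$

*Proof* Let $g$ be the largest index with $\mu(S_g)\le x$, or $g=1$ if there is none. Put $A=f(S_g)$. If $g=1$, then (5) follows from Lemma 1(a). Otherwise it follows from Lemma 1(b) and the inequalities of Markov and Chebyshev, since $\mathrm{FP}(S_g)$ has mean and variance at most $x$.

If $g=N$, then $D_k^*\le A$ and (6) holds. Assume $g<N$, so that $\mu(S_{g+1})>x$. Lemma 4 gives $1/T\le L/x$. For $c\notin S_g$ of depth one it also gives $1-p_c\ge x/(LT)$. With Lemma 5(a), this yields

$$q_c=p_c\le\frac{2AL}{Bx}(1-p_c).\tag{7}$$

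For $c\notin S_g$ of depth at least two, Lemmas 3(b) and 5(c) give

$$q_c\le\frac{2AL}{x}(1-p_c)\qquad\text{and}\qquad q_c\le A(1-p_c),$$

the latter because $z(c^-)\le p_{c^-}\le A$. Lemma 2 with $E=S_g$ now proves the first two bounds in (6).

For the third, put $\tau=A/(bT)$, which exceeds $2A/g$. Let

$$E=S_g\cup\{c:r(c)\ge2,\ c^-\in W(\tau)\}.$$

By Lemma 5(b), $|E\setminus S_g|\le T(e^b-1)$. Each candidate in $E\setminus S_g$ has $q_c\le z(c)\le A/T$, so $\sum_{c\in E}q_c\le Ae^b$.

A candidate outside $E$ of depth at least two satisfies

$$q_c\le\tau(1-p_c)\le\frac{AL}{bx}(1-p_c).$$

By (7) and $2/B<1/b$, the final bound also holds at depth one. Apply Lemma 2. □

*Proof (of Theorem 1(a))* Let $k\ge B$. Take $k'=k$, $x=k-k^{2/3}$ and $b=\ln L-2\ln\ln L$. For large $M$ we have $0<b<B/2$. By (5) and the third bound in (6),

$$\frac{D_k^*}{D_k(\sigma)}\le\frac1{1-B^{-1/3}}\left(\frac{L}{(\ln L)^2}+\frac{L}{b(1-B^{-1/3})}\right)=(1+o(1))\frac{\ln M}{\ln\ln M}.$$

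For $k<B$, take $k'=k$ and $x=k/2$. By (5) and the second bound in (6), the ratio is at most $2(1+B+4L/B)=O(\sqrt{\ln M})$, which is of smaller order. □

*Proof (of Theorem 2(a))* We may assume $a>5L$. Take $k'=ak$ and $x=ak/2$. Then (5) gives $D_{ak}(\sigma)\ge A(1-2/a)$, and (6) gives $D_k^*\le A(1+4L/a)$. Since $L\ge2$, the ratio is at least $1-(4L+2)/a\ge1-5L/a$. □

### Lower bounds

The *block input* with parameter $\eta$ has $n$ patients with $\lfloor M\rfloor$ candidates each, and $\hat p\equiv\eta$. All candidates of patient 1 outrank those of patient 2, and so on. Any probabilities in $[\eta/M,\eta]$ that do not increase down this ranking are admissible.

A rule sees the same input in all the scenarios below, so the distribution of its ordering does not depend on the scenario. We fix a large $M$ and then let $n$ grow. The error term of Lemma 1(c) is then $O(1)$ in each application, uniformly over orderings.

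*Proof (of Theorem 1(b))* Put

$$J=\lfloor\log_2(M/\ln M)\rfloor,\qquad\eta=1/\ln J,\qquad h=\lceil\log_2(J/\eta)\rceil .$$

Use the block input with parameter $\eta$, with $n$ a multiple of $5\cdot2^{J+h}$, and put $n_j=1.2n/2^j$. In scenario $j\in\{1,\dots,J\}$, the candidates of the first $n_j$ patients have probability $\pi_j=\eta2^{-j}$. All others have probability $\eta/M$.

Let $\sigma_j$ begin with $2^j$ candidates from each of those $n_j$ patients, $1.2n$ candidates in all. Each of these is its patient's first listed malignant candidate with probability at least $\pi_j(1-\pi_j)^{2^j}\ge(1-\eta)\pi_j$. By Lemma 1(a), in scenario $j$,

$$D_k(\sigma_j)\ge(1-\eta)k\pi_j\qquad(k\le1.2n).\tag{8}$$

Now fix any ordering $\sigma$ and any $k\in(0.8n,1.2n]$. Put $K=\lceil k/(1-2\eta)\rceil$. Let $K_j$ count the members of $P_K$ whose patient has a number in $(n_{j+h},n_j]$. Each patient lies in at most $h$ of these ranges, so $\sum_jK_j\le hK$. Writing $D_k^{(j)}$ for the value in scenario $j$, Lemma 1(c) gives

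$$D_k^{(j)}(\sigma)\le n_{j+h}+\pi_jK_j+K\eta/M+O(1).$$

We have $n_{j+h}/(k\pi_j)\le1.5\cdot2^{-h}/\eta\le1.5/J$ and $\eta/(M\pi_j)\le1/\ln M$. For $n$ large enough, it follows that

$$\frac1J\sum_{j=1}^J\frac{D_k^{(j)}(\sigma)}{k\pi_j}\le\gamma:=\frac2J+\frac1{1-2\eta}\left(\frac hJ+\frac1{\ln M}\right).\tag{9}$$

Here $\gamma=(1+o(1))\ln\ln M/\ln M$.

Multiply (9) by $k$, sum over $0.8n<k\le1.2n$, and take the expectation over the rule's randomness. In some scenario $j$ we obtain $\mathbb E\,\mathcal A(\sigma)\le\gamma\pi_j\sum_kk$. By (8), this is at most $\gamma\mathcal A(\sigma_j)/(1-\eta)$. Using only $k=1.2n$ proves the statement for a single budget. □

*Proof (of Theorem 2(b))* Put

$$\varepsilon=1/\lceil200a/\ln M\rceil,\qquad J=60a,\qquad h=\lceil\log_2(10/\varepsilon)\rceil .$$

Then $\ln M/(201a)\le\varepsilon\le1/200$, $(1+\varepsilon)^J\le M^{0.3}$, and $h=O(\ln M)$.

Let $n_0$ be a large multiple of $\varepsilon^{-J}$. Put $n_j=n_0(1+\varepsilon)^j$, $n=n_J$ and $k=2hn$, and use the block input with parameter $1/2$. In scenario $j\in\{0,\dots,J-1\}$, the candidates have probability

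- $1/2$ for the first $n_j$ patients;
- $\pi_j=2\varepsilon n_j/k$ for the next $\varepsilon n_j$ patients;
- $1/(2M)$ for the remaining patients.

We have $\varepsilon M^{-0.3}/h\le\pi_j\le\varepsilon$. The lower bound is of order at least $M^{-0.3}/a$. Since $a\le M^{1/3}$, for large $M$ this gives

$$30a/M\le\pi_j\le1/200.\tag{10}$$

In particular, all scenarios are admissible.

In scenario $j$, list first $h$ candidates from each patient of the first group and $\lfloor1/\pi_j\rfloor$ from each patient of the second. Each patient has enough candidates for this, and at most $k$ are used. By Lemma 1(a),

$$D_k^*\ge n_j(1-\varepsilon/10)+\varepsilon n_j\big(1-e^{-(1-\pi_j)}\big)\ge n_j(1+\varepsilon/2).$$

For an arbitrary rule, put $K=3ak$. Let $K_j$ count the members of $P_K$ whose patient has a number in $(n_j,n_{j+1}]$. These ranges are disjoint, so $\mathbb EK_j\le K/J=k/20$ for some $j$. In that scenario, Lemma 1(c) and (10) give

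$$\mathbb E\,D_{ak}(\sigma)\le n_j+\frac{\pi_jk}{20}+\frac{3ak}{2M}+O(1)\le n_j(1+\varepsilon/5)+O(1).$$

For large $n_0$ this is at most $n_j(1+\varepsilon/4)$. Finally,

$$\frac{1+\varepsilon/4}{1+\varepsilon/2}\le1-\frac\varepsilon5\le1-\frac{\ln M}{1005\,a}.\qquad\square$$

*Proof (of Proposition 1)* Let $n$ be a multiple of $5d$. A first group of $4n/d$ patients has $d$ candidates each, all of probability $1/2$. Each of the other patients, of whom there are at least $0.8n$, has one candidate of probability $1/4$. Listing these single candidates first gives $D_k\ge n/5$ for every $k>0.8n$, by Lemma 1(a).

All three methods begin with the $4n$ candidates of the first group. For the raw ranking this is clear. The heuristic's pool has size at most $1.2n+2n+n/4<4n$, so it lies inside that group. For the estimates $p_c/d$, the inequality $(1-1/(2d))^{d-1}\ge1/2$ shows that every index in the first group is at least $1/(4d-2)$. Every other index equals $1/(4d-1)$.

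Lemma 1(c) with $K=4n$ and $\eta=1/2$ now gives $D_k(\sigma)\le4n/d+O(1)$ for $k\le1.2n$. Sum over the range defining $\mathcal A$. □

## References

Agrawal R, Gollapudi S, Halverson A, Ieong S (2009) Diversifying search results. In: Proceedings of the conference on web search and data mining

Anshelevich E, Sekar S (2016) Blind, greedy, and random: algorithms for matching and clustering using only ordinal information. In: Proceedings of the AAAI conference on artificial intelligence

Audibert J-Y, Bubeck S, Munos R (2010) Best arm identification in multi-armed bandits. In: Proceedings of the conference on learning theory

Charnes A, Cooper WW (1958) The theory of search: optimum distribution of search effort. Manag Sci 5(1):44–50

Dean BC, Goemans MX, Vondrák J (2008) Approximating the stochastic knapsack problem: the benefit of adaptivity. Math Oper Res 33(4):945–964

Luby M, Sinclair A, Zuckerman D (1993) Optimal speedup of Las Vegas algorithms. Inf Process Lett 47(4):173–180

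Platt J (1998) Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In: Advances in large margin classifiers. MIT Press, Cambridge

Procaccia AD, Rosenschein JS (2006) The distortion of cardinal preferences in voting. In: Proceedings of the workshop on cooperative information agents

Rosset S, Perlich C, Świrszcz G, Melville P, Liu Y (2009) Medical data mining: insights from winning two competitions. Data Min Knowl Disc. doi:10.1007/s10618-009-0158-x

Zadrozny B, Elkan C (2002) Transforming classifier scores into accurate multiclass probability estimates. In: Proceedings of the conference on knowledge discovery and data mining
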